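# A Short Proof of the Generalization Bound for Metric Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the guarantees obtained by Perrot and Habrard (2015) for metric learning with a regularizer biased toward a source metric. The standard proof of their main theorem first bounds the mean of the generalization gap, then controls its deviations with McDiarmid's inequality. We show that the second stage is unnecessary. When the mean is computed with an exponential weight, one pair of examples at a time, it already gives the tail bound. The proof is self-contained, uses no martingale, and improves the original constants. The same computation gives the on-average bound with rate $\mathcal O(1/n)$.

## 1. Introduction

Nearest neighbour rules and many other learning methods depend on the distance used to compare examples. Supervised metric learning fits this distance to labelled data, usually through a positive semi-definite (PSD) matrix $\mathbf M$. When labels are scarce, it is natural to keep $\mathbf M$ close to a source metric $\mathbf M_{\mathcal S}$ obtained beforehand.

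Perrot & Habrard (2015), hereafter PH, named this setting *metric hypothesis transfer learning* and analysed it through algorithmic stability. The result that their supplement calls the main theorem is Theorem 4 of their paper. For a convex, $k$-Lipschitz and $(\sigma,m)$-admissible loss, it states that with probability at least $1-\delta$,

$$
\text{true risk}\ \le\ \text{empirical risk}+(4\sigma+2m+c)\sqrt{\frac{\ln(2/\delta)}{2n}}+\mathcal O\Big(\frac1n\Big).
$$

Their proof gives $c=8k^2/\lambda$ and the remainder $8k^2/(\lambda n)$, where $\lambda$ is the regularization parameter.

In this paper we prove the theorem with $c=2k^2/\lambda$ and the remainder $4k^2/(\lambda n)$. Let $R_T$ be the difference between the two risks. We reweight the training sample $T$ by $e^{tR_T}$. Given the other examples, this barely changes the law of a single pair, so a two-step comparison bounds the weighted mean of $R_T$. This mean is the derivative of $\ln\mathbb E\,e^{tR_T}$, and one integration followed by Markov's inequality finishes the proof. The case $t=0$ gives the on-average bound of PH, with constant $5$ in place of $8$.

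Section 2 fixes the setting and Section 3 credits earlier work. The proofs are in Section 4. Section 5 compares them with the known ones, and Section 6 concludes.

## 2. Notations and Definitions

Let $T=(\mathbf z_1,\dots,\mathbf z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on labelled examples $\mathbf z=(\mathbf x,y)$, with $\mathbf x\in\mathbb R^d$. The letters $u,v$ denote pairs of examples, and $P=\mathcal D\otimes\mathcal D$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\operatorname{osc}f=\sup f-\inf f$. For a measurable loss $l$, integrable over pairs, the empirical and true risks are

$$
L_T(\mathbf M)=\frac1{n^2}\sum_{i,j=1}^n l(\mathbf M,\mathbf z_i,\mathbf z_j),\qquad L_{\mathcal D}(\mathbf M)=\mathbb E_{v\sim P}\,l(\mathbf M,v).
$$

Given $\lambda>0$, the learned metric is

$$
\mathbf M_T=\arg\min_{\mathbf M\succeq0}F_T(\mathbf M),\qquad F_T(\mathbf M)=L_T(\mathbf M)+\lambda\|\mathbf M-\mathbf M_{\mathcal S}\|^2. \tag{1}
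$$

The square is missing from Eq. (1) of PH, but their proofs use it throughout. The generalization gap is $R_T=L_{\mathcal D}(\mathbf M_T)-L_T(\mathbf M_T)$.

**Definition 1** ($k$-Lipschitz continuity). *The loss is $k$-Lipschitz if $|l(\mathbf M,u)-l(\mathbf M',u)|\le k\|\mathbf M-\mathbf M'\|$ for all $\mathbf M,\mathbf M',u$.*

Every loss below is convex and $k$-Lipschitz in $\mathbf M$. In particular, Problem (1) has a unique solution.

**Definition 2** ($(\sigma,m)$-admissibility). *The loss is $(\sigma,m)$-admissible if, for every possible output $\mathbf M$ of (1) and any four examples,*

$$
|l(\mathbf M,\mathbf z_1,\mathbf z_2)-l(\mathbf M,\mathbf z_3,\mathbf z_4)|\le\sigma|y_1y_2-y_3y_4|+m,
$$

*where $yy'$ stands for $1$ if $y=y'$ and for $-1$ otherwise.*

We only use the following consequence, which holds with $B=2\sigma+m$:

$$
\operatorname{osc}\,l(\mathbf M_T,\cdot)\le B\quad\text{for every }T. \tag{2}
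$$

It implies $|R_T|\le B$. Finally, we set

$$
\mathcal K=\frac{4k^2}{\lambda},\qquad V=B(2B+\mathcal K).
$$

## 3. Related Work

### 3.1. Stability in Metric Learning

Bousquet & Elisseeff (2002) derived tail bounds for uniformly stable algorithms from a bound on the mean gap and the inequality of McDiarmid (1989). Jin et al. (2009) carried this scheme over to metric learning. PH applied it to biased regularization, in the transfer model of Kuzborskij & Orabona (2013). The stability step has a short, well-known proof by strong convexity (Shalev-Shwartz & Ben-David, 2014, Ch. 13). Our Lemma 1 consists of these classical estimates.

### 3.2. Sharper Bounds for Stable Algorithms

The closest work is that of Feldman & Vondrák (2018), who build on Bassily et al. (2016) and Steinke & Ullman (2017). They draw many independent training sets, select one with probability exponential in its gap, and use the differential privacy of this selection. The idea of weighting by the gap comes from this line of work, and our bound has the order that they obtain for pointwise losses. Feldman & Vondrák (2019) report that Weinberger and Rakhlin rederived that order by bounding the moment generating function through a second moment estimate. We know the latter argument only from this description.

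A better dependence on the stability parameter was obtained by Feldman & Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung & Nguyen (2026a,b), and for pairwise losses by Lei et al. (2020). These results need substantially longer arguments.

### 3.3. Concentration without Martingales

Chatterjee (2007) proves concentration by bounding the derivative of the moment generating function with an exchangeable pair. We follow his outline, but bound the derivative by a direct change of measure. Our Lemma 2 is a two-function form of a standard proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2), and its covariance estimate is known as Grüss's inequality. None of the results in this section is assumed below.

## 4. Contribution

The analysis has three parts. We first bound the weighted mean of the gap and deduce the on-average guarantee. We then integrate this bound to obtain the main theorem. Lastly, we specialize it to the hinge loss.

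### 4.1. On average analysis

We start with the effect of replacing two examples.

**Lemma 1** (Replace-two stability). *Let $T$ and $T'$ differ in at most two positions. Then:*

*(a) $|l(\mathbf M_T,v)-l(\mathbf M_{T'},v)|\le\mathcal K/n$ for every pair $v$;*

*(b) under (2), $|R_T-R_{T'}|\le(4B+2\mathcal K)/n$.*

*Proof.* For $\mathbf M\succeq0$ and $0<s<1$, compare $\mathbf M_T$ with the feasible point $(1-s)\mathbf M_T+s\mathbf M$. Convexity of $L_T$ and expansion of the square give

$$
F_T(\mathbf M_T)\le(1-s)F_T(\mathbf M_T)+sF_T(\mathbf M)-\lambda s(1-s)\|\mathbf M-\mathbf M_T\|^2.
$$

Rearranging, dividing by $s$ and letting $s\to0$, we get

$$
\lambda\|\mathbf M-\mathbf M_T\|^2\le F_T(\mathbf M)-F_T(\mathbf M_T). \tag{3}
$$

At most $4n$ of the $n^2$ pairs differ between $T$ and $T'$, so $G=F_T-F_{T'}=L_T-L_{T'}$ is $(8k/n)$-Lipschitz. Let $r=\|\mathbf M_T-\mathbf M_{T'}\|$. Adding (3) for the two samples yields

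$$
2\lambda r^2\le G(\mathbf M_{T'})-G(\mathbf M_T)\le 8kr/n.
$$

Thus $kr\le\mathcal K/n$, which proves (a). For (b), changing the matrix moves each of the two risks by at most $\mathcal K/n$. Changing the sample then moves the empirical risk by at most $4nB/n^2$. □

Part (a) contains both stability results of PH, their Theorems 1 and 3. Next we measure the effect of an exponential weight on a mean.

**Lemma 2** (Change of measure). *Let $f,g$ be bounded measurable functions, and let $Q_t$ be the probability measure proportional to $e^{tg}\,dP$. For $t\ge0$,*

$$
\mathbb E_Pf\le\mathbb E_{Q_t}f+\frac t4\operatorname{osc}f\,\operatorname{osc}g.
$$

*Proof.* We have $Q_0=P$, and the quotient rule gives $\frac{d}{dt}\mathbb E_{Q_t}f=\operatorname{Cov}_{Q_t}(f,g)$. A function stays within half its oscillation of the midpoint of its range, so its standard deviation is at most half its oscillation. By Cauchy–Schwarz, the derivative is at least $-\frac14\operatorname{osc}f\,\operatorname{osc}g$. □

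All our bounds follow from the next inequality. We denote the weighted mean over training samples by

$$
\mathbb E_t[X]=\frac{\mathbb E[Xe^{tR_T}]}{\mathbb E[e^{tR_T}]}.
$$

**Theorem 1** (Weighted mean of the gap). *Under (2), for every $t\ge0$,*

$$
\mathbb E_t[R_T]\le\frac{B+\mathcal K}{n}+\Big(1-\frac1n\Big)\frac{tV}{2n}.
$$

*Proof.* The gap is the average of the $n^2$ terms $R_{ij}=L_{\mathcal D}(\mathbf M_T)-l(\mathbf M_T,\mathbf z_i,\mathbf z_j)$. By (2), each of the $n$ terms with $i=j$ is at most $B$.

Let $i\ne j$ and fix the other $n-2$ examples. Write $\mathbf M_u$ and $R(u)$ for the metric and the gap as functions of $u=(\mathbf z_i,\mathbf z_j)$. Under $\mathbb E_t$, the conditional law $Q$ of $u$ is proportional to $e^{tR(u)}\,dP(u)$. For every fixed $u$,

$$
\begin{aligned}
L_{\mathcal D}(\mathbf M_u)=\mathbb E_{v\sim P}\,l(\mathbf M_u,v)
&\le\mathbb E_{v\sim Q}\,l(\mathbf M_u,v)+\frac{tV}{2n}\\
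&\le\mathbb E_{v\sim Q}\,l(\mathbf M_v,v)+\frac{\mathcal K}{n}+\frac{tV}{2n}.
\end{aligned} \tag{4}
$$

The first inequality is Lemma 2 with $f=l(\mathbf M_u,\cdot)$ and $g=R$. By (2) and Lemma 1(b), the product of their oscillations is at most $2V/n$. The second inequality is Lemma 1(a).

Averaging (4) over $u\sim Q$, and then over the other examples, gives $\mathbb E_t[R_{ij}]\le\mathcal K/n+tV/(2n)$. It remains to average over $i$ and $j$. □

Taking $t=0$ gives Theorem 2 of PH, which does not require admissibility. As in their proof, the source metric is a feasible point of (1).

**Theorem 2** (On average bound). *For any convex, $k$-Lipschitz loss and any $\mathbf M_{\mathcal S}\succeq0$,*

$$
\mathbb E\,[L_{\mathcal D}(\mathbf M_T)]\le L_{\mathcal D}(\mathbf M_{\mathcal S})+\frac{5k^2}{\lambda n}.
$$

*Proof.* Inequality (3) at $\mathbf M=\mathbf M_{\mathcal S}$ gives

$$
2\lambda\|\mathbf M_T-\mathbf M_{\mathcal S}\|^2\le L_T(\mathbf M_{\mathcal S})-L_T(\mathbf M_T)\le k\|\mathbf M_T-\mathbf M_{\mathcal S}\|.
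$$

Hence

$$
L_T(\mathbf M_T)\le L_T(\mathbf M_{\mathcal S})\quad\text{and}\quad\|\mathbf M_T-\mathbf M_{\mathcal S}\|\le\frac{k}{2\lambda}. \tag{5}
$$

The centred loss $l(\mathbf M,u)-l(\mathbf M_{\mathcal S},u)$ is convex and $k$-Lipschitz, and it yields the same $\mathbf M_T$. By (5), it satisfies (2) with $B=k^2/\lambda$, and its empirical risk at $\mathbf M_T$ is nonpositive. Theorem 1 with $t=0$ therefore bounds its expected true risk by $(B+\mathcal K)/n=5k^2/(\lambda n)$. □

### 4.2. Consistency analysis

We now prove the main theorem by integrating Theorem 1.

**Theorem 3** (Generalization bound). *Let the loss be convex, $k$-Lipschitz and $(\sigma,m)$-admissible, and set $B=2\sigma+m$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
L_{\mathcal D}(\mathbf M_T)-L_T(\mathbf M_T)
&\le\sqrt{\frac{V\ln(2/\delta)}{n}}+\frac{\mathcal K}{n}\\
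&\le\Big(4\sigma+2m+\frac{2k^2}{\lambda}\Big)\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{4k^2}{\lambda n}.
\end{aligned}
$$

*Proof.* If $B=0$ then $R_T=0$, so assume $B>0$. Since $R_T$ is bounded, $\frac{d}{dt}\ln\mathbb E\,e^{tR_T}=\mathbb E_t[R_T]$. Theorem 1 thus gives, for $t\ge0$,

$$
\ln\mathbb E\,e^{t(R_T-\mathcal K/n)}\le\frac{tB}{n}-\frac{t^2V}{4n^2}+\frac{t^2V}{4n}\le\ln2+\frac{t^2V}{4n}.
$$

The last step uses $V\ge2B^2$ and $a-a^2/2\le1/2<\ln2$, with $a=tB/n$. For $\varepsilon>0$, Markov's inequality with $t=2n\varepsilon/V$ yields

$$
\Pr[R_T>\mathcal K/n+\varepsilon]\le2e^{-n\varepsilon^2/V}.
$$

This is the first bound. The second follows from $2V\le(2B+\mathcal K/2)^2$. □

For all values of the parameters, this bound is at most the explicit one in the supplement of PH. Like theirs, it does not depend on the dimension and needs no smoothness of the loss.

### 4.3. Refinement for the hinge loss

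PH apply their bound to the loss

$$
l(\mathbf M,\mathbf z,\mathbf z')=\big[yy'\big((\mathbf x-\mathbf x')^\top\mathbf M(\mathbf x-\mathbf x')-\gamma_{yy'}\big)\big]_+,
$$

where $[a]_+=\max(a,0)$. Let the margins $\gamma_{\pm1}$ lie in $[0,\gamma]$, and let $k=\sup\|\mathbf x-\mathbf x'\|^2<\infty$.

**Theorem 4** (Generalization bound for the hinge loss). *For any $\mathbf M_{\mathcal S}\succeq0$, with probability at least $1-\delta$,*

$$
L_{\mathcal D}(\mathbf M_T)\le L_T(\mathbf M_T)+\Big(2k\|\mathbf M_{\mathcal S}\|+2\gamma+\frac{3k^2}{\lambda}\Big)\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{4k^2}{\lambda n}.
$$

*Proof.* The quadratic form is the inner product of $\mathbf M$ with $(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^\top$, a matrix of norm at most $k$. So the loss is convex and $k$-Lipschitz, with values in $[0,\gamma+k\|\mathbf M\|]$. By (5), it is $(0,m)$-admissible with $m=\gamma+k\|\mathbf M_{\mathcal S}\|+k^2/(2\lambda)$. Apply Theorem 3. □

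The result also applies to a weighted source $\beta\mathbf M_{\mathcal S}$, for any $\beta\ge0$ chosen independently of $T$.

**Relation to Theorem 5 of PH.** Their proof substitutes the constants of their Lemmas 1 and 2 into the main theorem. This produces the coefficient

$$
4k\Big(\sqrt{L_T(\mathbf M_{\mathcal S})/\lambda}+\|\mathbf M_{\mathcal S}\|\Big)+4\gamma+\frac{8k^2}{\lambda},
$$

which is at least ours on every sample. Their printed coefficient, $\sqrt{L_T(\mathbf M_{\mathcal S})/\lambda}+\|\mathbf M_{\mathcal S}\|+c_\gamma$, omits the factor $4k$. Some such factor is necessary if $c_\gamma$ does not depend on $\mathbf M_{\mathcal S}$, as the following example shows.

Take $d=\lambda=1$, a single label, zero margins and $\mathbf M_{\mathcal S}=s\ge40$. Let $\mathbf x=\sqrt{40}\,\xi$, where $\xi$ is Bernoulli with mean $1/4$ and sample mean $\hat p$. With $q(p)=2p(1-p)$, we have $R_T=40\,\mathbf M_T\,(q(1/4)-q(\hat p))$, and $\mathbf M_T\ge s/2$ by (5). The variable $\sqrt n\,(q(1/4)-q(\hat p))$ converges in law to $\mathcal N(0,3/16)$. For large $n$ it exceeds $1/10$ with probability above $0.4$, and in that case $\sqrt nR_T>2s$. The printed bound with $\delta=1/3$ would give $\sqrt nR_T\le s+\sqrt{20s}+c_\gamma+o(1)$ with probability at least $2/3$. This is a contradiction for large $s$.

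## 5. Comparison with Earlier Proofs

The simplest earlier proof known to us is the Bousquet–Elisseeff scheme, with stability obtained from strong convexity. It is already shorter than the proof of PH, so we take it as the baseline.

| Step | Baseline | This paper |
|---|---|---|
| Stability and sensitivity of the gap | Needed | Lemma 1 |
| One-variable exponential estimate | Hoeffding's lemma | Lemma 2 |
| Mean of the gap | Exchange with fresh examples | Inequality (4) |
| Doob martingale of the gap | Needed | None |
| Conditional ranges of its increments | Needed | None |
| Iterated conditioning over the $n$ examples | Needed | None |
| Conclusion | Markov's inequality | One integral and Markov's inequality |

The first two steps are of the same size in both proofs. The saving comes from the third: inequality (4) holds for every $t$, so it also does the work of the three martingale steps. A proof that quotes McDiarmid's inequality is short on the page as well, but it leaves those steps and Hoeffding's lemma inside the citation.

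Compared with Feldman & Vondrák (2018), we use one training set. We need no private selection, no utility bound for the exponential mechanism, and no reduction from tails to expected maxima. Their bound carries a leading factor $8$, whereas (4) preserves the coefficient $4\sigma+2m$ that the theorem requires.

The argument also settles two details in PH. Their computations of expectations treat the diagonal pairs $(\mathbf z_i,\mathbf z_i)$ as having law $P$, while Theorem 1 counts these pairs separately. Their constant $m$ for the hinge loss depends on the sample, although McDiarmid's inequality requires deterministic constants. The one in our Theorem 4 is deterministic.

## 6. Conclusion

The main theorem of Perrot and Habrard follows from one bound on the exponentially weighted mean of the generalization gap, proved by looking at a single pair of examples. Its value at $t=0$ gives the fast on-average rate, and its integral gives the high-probability bound. Both come with smaller constants than in the original analysis.

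## References

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. In *STOC*, pp. 1046–1059, 2016.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020. arXiv:1910.07833.

Chatterjee, S. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

Feldman, V. and Vondrák, J. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018. arXiv:1812.09859.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019. arXiv:1902.10710.

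Jin, R., Wang, S., and Zhou, Y. Regularized distance metric learning: Theory and algorithm. In *NIPS*, pp. 862–870, 2009.

Kuzborskij, I. and Orabona, F. Stability and hypothesis transfer learning. In *ICML*, pp. 942–950, 2013.

Lei, Y., Ledent, A., and Kloft, M. Sharper generalization bounds for pairwise learning. In *NeurIPS*, 2020.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

Nguyen-Cung, T. and Nguyen, B. T. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

Perrot, M. and Habrard, A. A theoretical analysis of metric hypothesis transfer learning. In *ICML*, PMLR 37:1708–1717, 2015. With supplementary material.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

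Steinke, T. and Ullman, J. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.
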